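# Computational Smoothed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang and Xia introduced smoothed differential privacy (smoothed DP) to measure the privacy that sampling provides without additive noise. They proved that sampled histograms are private and that sampled averages of continuous data are not, and concluded that unquantized training needs noise. Carrying out the attack behind their negative result requires solving a subset-sum problem.

We show that, on smooth data, every attack has this cost. We study smoothed DP against polynomial-size adversaries who read the whole database and choose its neighbor. Consider $n$ records in $[0,1)^d$ whose coordinates are independent with densities of bounded variation, and whose means lie within constant distance. Let each coordinate have $b\ge\log^3 n$ bits, with $db\ge2n$ and $d\le n/\mathrm{polylog}(n)$. For the exact average of a constant-rate sample, we prove an unconditional dichotomy. Either it is private with $\epsilon=O(\sqrt{d\log n/n})$ at every inverse-polynomial $\delta$, or a polynomial-size circuit recovers the entire sample with non-negligible probability. If learning with errors is hard at all subexponential moduli, the first case holds up to $n^{2-\gamma}$ bits per record, for every $\gamma>0$. Lattice reduction gives the second case from $n^2$ bits on. The conditional guarantee extends to the whole transcript of noiseless minibatch SGD, provided that batches are polylogarithmically larger than the dimension and that gradients are well conditioned and can be shifted by perturbing records. This covers logistic regression on Gaussian-perturbed data, but not overparameterized networks.

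## 1 Introduction

*Differential privacy* (DP; Dwork et al., 2006) is normally obtained by perturbing a result before releasing it. Liu, Wang and Xia (2023), henceforth LWX, asked what can be guaranteed when perturbation is unacceptable and the only randomness comes from sampling. In their notion, *smoothed DP*, Nature draws the records, and the adversary may know all of them. Their answer depends on the data type: discrete data are protected and continuous data are not.

**Example 1 (Exact total with lost reports).** A utility collects $n$ high-precision meter readings. A random $1\%$ of them are lost, and the exact total of the rest is published. An adversary knows all readings but one, and has two candidate values for the last. If that reading arrived, then typically only one candidate is consistent with the total. The release is therefore not smoothed DP.

To find out which candidate is consistent, however, the adversary faces a subset-sum instance. The randomness that smoothed DP places in the data makes this a random instance, and random subset sum is a classical candidate one-way function. This does not by itself give privacy. A privacy attack needs to learn only one bit, may choose the neighboring record, and may succeed only rarely. Moreover, the leading digits of the total are certainly informative.

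***Does sampling protect continuous data against every efficient adversary?***

**Our Contributions.** We define *computational smoothed DP* by requiring that the neighboring database and the test be efficiently computable from the database. We then prove three results, all asymptotic and all for precision $b\ge\log^3n$.

1. **Privacy is equivalent to one-wayness** (Theorem 1). For smooth data of up to nearly linear dimension, with at least $2n$ bits per record, the sampling-average mechanism is private exactly when the sample cannot be efficiently recovered. When it is private, $\epsilon$ has the order given by Gaussian noise with the variance of the sampling error. Otherwise even $\epsilon=n/2$ fails. The equivalence needs no assumption.
2. **The threshold is quadratic** (Theorem 2). Under learning with errors (LWE) with subexponential moduli, privacy persists up to $n^{2-\gamma}$ bits per record. The exponent $2$ is optimal.
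3. **Entire training runs are private** (Theorem 3). Under a subset-sum assumption, and for the regular gradients of Definition 4, all iterates of noiseless large-batch SGD can be published. Records are reused over many epochs, and the algorithm has no randomness other than its batches.

| Bits per record | Smoothed DP | Computational smoothed DP |
|---|---|---|
| $O(1)$ | private (LWX) | private |
| from $2n$ to $n^{2-\gamma}$ | non-private | **private, under LWE** |
| $n^2$ or more | non-private | non-private |

*Table 1: The sampling-average mechanism at a constant sampling rate. The first row assumes strictly positive distributions. The others are under the hypotheses of Theorem 1. The middle row includes polylogarithmic precision, for example $d=n/\log^9n$ and $b=\log^{10}n$.*

**Technically,** the proof has three parts. First, sampling together with a negligible amount of Gaussian noise is statistically private. Second, any circuit that notices whether this noise was added can be turned into one that recovers the sample. Third, the noisy iterates essentially depend only on the leading bits of the data. The trailing bits therefore supply a hard instance at every step, although the same records are used each time.

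**Related Work and Discussions.** The closest work is LWX, whose Theorem 4 is the negative result discussed above. Zhang, Psounis and Avestimehr (2024) meet the same obstruction for minibatch gradients and avoid it with Gaussian sampling weights. Hyland and Tople (2019) study the intrinsic privacy of SGD empirically. Noiseless and distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013) rely on the adversary not knowing the other records. Bassily and Freund (2016) study the adaptive composition of guarantees that hold on typical data. Li et al. (2024) use hidden subset sum to attack gradients.

Our definition adapts the computational DP of Mironov et al. (2009). Ghazi et al. (2023) separate computational from statistical DP for a specially constructed task. We claim no separation of tasks, since our mechanisms are indistinguishable from statistically private ones.

Impagliazzo and Naor (1996) showed that one-way modular subset sum is pseudorandom, and Micciancio and Mol (2011) extended this to other finite groups. We use their idea of shifting the instance, together with the decoding method of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Our sums have no modular reduction and are not pseudorandom, which is why a statistical analysis is also needed. Our use of LWE follows the lossiness arguments of Micciancio and Peikert (2013) and Brakerski and Döttling (2020), with digit packing as in Brakerski et al. (2013). The attack at $n^2$ bits is due to Lagarias and Odlyzko (1985) and Frieze (1986), in the form given by Bennett (2024). Joux and Węgrzycki (2026) improve its constant.

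## 2 Smoothed DP and Subset Sum

Logarithms are in base 2, and $\kappa=\lceil\log^2n\rceil$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $n^{-\omega(1)}$ uniformly in the other variables. *Efficient* means computable by circuits of size $\mathrm{poly}(n)$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector.

Throughout, $\log^3n\le b\le\mathrm{poly}(n)$. The grid is $\mathbb G=2^{-b}\mathbb Z^d$, and $\lfloor\cdot\rfloor_{\mathbb G}$ rounds down to it. The *sample* $B$ is a uniformly random $T$-subset of $[n]$, with indicator vector $\xi$. We put
$$N=\min(T,n-T)-1 .$$

Databases $x=(X_1,\dots,X_n)$ and $x'$ are *neighbors* if they differ in at most one record. We write $U\approx_{\epsilon,\delta}V$ if $\Pr[U\in\mathcal S]\le e^\epsilon\Pr[V\in\mathcal S]+\delta$ for all $\mathcal S$, and likewise with $U$ and $V$ exchanged. For a set $\Pi$ of distributions and $\vec\pi\in\Pi^n$, the notation $x\sim\vec\pi$ means that $X_j\sim\pi_j$ independently.

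**Definition 1 (Smoothed DP; LWX).** Let $\delta_{\epsilon,\mathcal M}(x)$ be the least $\delta\ge0$ such that $\mathcal M(x)\approx_{\epsilon,\delta}\mathcal M(x')$ for all neighbors $x'$. The mechanism $\mathcal M$ is $(\epsilon,\delta,\Pi)$-smoothed DP if $\mathbb E_{x\sim\vec\pi}\,\delta_{\epsilon,\mathcal M}(x)\le\delta$ for all $\vec\pi\in\Pi^n$.

**Definition 2 (Unrecoverable samples).** Consider a family of distributions of $G=(G_1,\dots,G_n)\in\mathbb G^n$, with entries of polynomial bit length. The sample is *unrecoverable* for this family if every efficient algorithm, given $G$ and $\sum_{j\in B}G_j$, outputs $B$ with negligible probability.

Let $\mathcal W=\mathbb G\cap[0,2^{-5\kappa})^d$. We say that *smoothed subset sum is hard* if the sample is unrecoverable for the family $G_j=\bar G_j+w_j$. Here the centers $\bar G_j\in\mathbb G$ are arbitrary vectors of norm at most $n$, and the $w_j$ are independent and uniform in $\mathcal W$.

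**Assumption $\mathrm{LWE}_\alpha$** ($0<\alpha<1$). Let $q=2^{\lceil k^\alpha\rceil}$ and $h\le\mathrm{poly}(k)$. Let $A$ be uniform in $\mathbb Z_q^{h\times k}$, and let $s,e$ have independent discrete Gaussian entries of width $k$. Then circuits of size $\mathrm{poly}(k)$ distinguish $(A,As+e\bmod q)$ from uniform with advantage negligible in $k$.

This is the problem of Regev (2009), in the normal form of Applebaum et al. (2009). We know of no polynomial-time attack for any $\alpha<1$.

## 3 Computational Smoothed DP and Its Properties

An *adversary* is a pair of circuits $(\mathsf A,\mathsf D)$. The first reads $x$ and outputs a neighbor $\mathsf A(x)$. The second reads $x$ and the output of the mechanism, and returns a bit. Put
$$p=\Pr[\mathsf D(x,\mathcal M(x))=1],\qquad p'=\Pr[\mathsf D(x,\mathcal M(\mathsf A(x)))=1],$$
$$\delta^{\mathsf A,\mathsf D}_{\epsilon,\mathcal M}(x)=\max\big(0,\;p-e^\epsilon p',\;p'-e^\epsilon p\big).$$

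**Definition 3 (Computational smoothed DP).** The mechanism $\mathcal M$ is $(\epsilon,\delta,\Pi)$-*computationally smoothed DP* if, for every polynomial size bound and all large $n$,
$$\mathbb E_{x\sim\vec\pi}\;\delta^{\mathsf A,\mathsf D}_{\epsilon,\mathcal M}(x)\le\delta$$
for all $\vec\pi\in\Pi^n$ and all adversaries within the size bound.

Removing the size bound gives Definition 1. The circuits may depend on $\vec\pi$, but they are fixed before $x$ is drawn. Thus any preprocessing of the database counts toward their size.

**Proposition 1 (Post-processing and composition).** Definition 3 is preserved by efficient post-processing. If efficient mechanisms $\mathcal M_1,\mathcal M_2$ satisfy it with parameters $(\epsilon_1,\delta_1,\Pi)$ and $(\epsilon_2,\delta_2,\Pi)$, then running both independently satisfies it with parameters $(\epsilon_1+\epsilon_2,\;e^{\epsilon_2}\delta_1+e^{\epsilon_1}\delta_2,\;\Pi)$.

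All proofs are in the supplementary material.

## 4 Computational Smoothed DP as a Measure of Privacy

### 4.1 Averages are private unless the sample can be recovered

> **Algorithm 1: Sampling-average mechanism $\mathcal M_A$**
>
> **Inputs:** Records $X_1,\dots,X_n\in\mathbb G\cap[0,1)^d$ and a constant rate $\eta\in(0,1)$.
>
> Draw a sample $B$ of size $T=\lceil\eta n\rceil$.
>
> **Output:** $Y=\sum_{j\in B}X_j$, or equivalently $Y/T$.

Call $\Pi$ *smooth* if each member is obtained by rounding down a vector with independent coordinates in $[0,1)$, whose densities have total variation on $\mathbb R$ at most a common constant. Uniform perturbations of constant width around arbitrary centers are an example. Let $\chi$ be one plus the squared diameter of the set of means of $\Pi$. Always $\chi\le d+1$.

**Theorem 1 (Private or recoverable).** Let $\Pi$ be smooth, $\chi d\le n/\log^8n$ and $db\ge2n$.

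(i) **(Smoothed DP)** If $\mathcal M_A$ is $(n/2,\delta,\Pi)$-smoothed DP, then $\delta\ge\eta-o(1)$.

(ii) **(Unrecoverable sample)** If the sample is unrecoverable for the family $\Pi^n$, then for every constant $c$ the mechanism $\mathcal M_A$ is
$$\Big(O\big(\sqrt{d\log n/n}\big),\;n^{-c},\;\Pi\Big)\text{-computationally smoothed DP}.$$

(iii) **(Recoverable sample)** Otherwise there is a constant $c$ for which $\mathcal M_A$ is not $(n/2,n^{-c},\Pi)$-computationally smoothed DP.

Here and below, implied constants may depend on $c$ and on the constants in the hypotheses. The case $d=1$ is the finite-precision version of the continuous mechanism of LWX.

### 4.2 The threshold is quadratic

**Theorem 2 (Precision threshold).** Fix $\alpha,\gamma\in(0,1)$.

(i) **(Below the threshold)** Assume $\mathrm{LWE}_\alpha$. Smoothed subset sum is hard if $N\ge n^{\Omega(1)}$, $d\le N/\log^3n$ and $db\le N^{1+\alpha-\gamma}$. In the setting of Theorem 1, case (ii) holds whenever $db\le n^{1+\alpha-\gamma}$.

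(ii) **(Above the threshold)** In the setting of Theorem 1, let $db\ge n^2$. If $\mathcal M_A$ is $(n/2,\delta,\Pi)$-computationally smoothed DP, then $\delta\ge\eta-o(1)$.

Taking $\alpha$ close to $1$ gives Table 1.

### 4.3 Entire training runs are private

> **Algorithm 2: Noiseless minibatch SGD $\mathcal M$**
>
> **Inputs:** Records $X_1,\dots,X_n$, a gradient map $g$, update rules $\Phi_t$, and a batch size $T$.
>
> **For** $t=1,\dots,K$: set $\theta_t=\Phi_t(Y_1,\dots,Y_{t-1})$, draw a fresh sample $B_t$, and set $Y_t=\sum_{j\in B_t}g(\theta_t,X_j)$.
>
> **Output:** $(Y_1,\dots,Y_K)$.

Records are fixed-point vectors in a cube with integer corners. Each $\Phi_t$ is an efficient map from lists of grid vectors into a set $\Theta\subset\mathbb R^d$ of polynomial diameter. This allows projection, momentum and adaptive step sizes. We assume $K\le\mathrm{poly}(n)$. The map $g$ is efficient, takes values in $\mathbb G$, and satisfies $|g|\le R$ for some $R\ge1$. It is Lipschitz up to rounding:
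$$|g(\theta,X)-g(\theta',X')|\le\mathrm{poly}(n)\big(|\theta-\theta'|+|X-X'|+2^{-b}\big).\tag{1}$$
Let $[X]$ denote $X$ rounded down to $2\kappa$ fractional bits, and let $\psi(u)=\min(1,|u|^2)$.

**Definition 4 (Regular gradients).** The pair $(g,\Pi)$ is $\chi$-*regular*, where $\chi\ge1$, if the following hold for all $\theta\in\Theta$ and $X\sim\pi\in\Pi$.

- **(R1) Nondegeneracy.** For a constant $c_0>0$ and all $|u|\le2^{7\kappa}$,
$$\big|\mathbb E e^{\mathrm i\langle u,g(\theta,X)\rangle}\big|\le1-c_0\psi(u)+\mathrm{negl},\qquad \mathbb E\langle u,g(\theta,X)-m_\theta\rangle^2\le\chi|u|^2,$$
where the vector $m_\theta$ does not depend on $\pi$.
- **(R2) Steering.** One efficient randomized algorithm maps $(\theta,X,w)$ to a record $X^w$. For each fixed $w\in\mathcal W$, the law of $X^w$ is within negligible total variation distance of $\pi$. Except with negligible probability, $[X^w]=[X]$ and $g(\theta,X^w)=g(\theta,X)+w$.

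Condition (R1) fixes the units, so that gradients vary on at least a unit scale in every direction. Condition (R2) says that a tiny change of the gradient can be produced by a tiny change of the record. Steering is used only in the proof.

**Theorem 3 (Privacy of the whole transcript).** Let $(g,\Pi)$ be $\chi$-regular, and suppose that
$$N\ge(\chi d+R^2)\log^7n,\qquad \mu:=\frac{RT}{n}\sqrt{\frac KN}=O\Big(\frac1{\log n}\Big).$$
If smoothed subset sum is hard for the parameters $(n,T,d,b)$, then for every constant $c$, Algorithm 2 is $(O(\mu\log n),n^{-c},\Pi)$-computationally smoothed DP.

As an example, consider logistic regression with $\Theta$ inside the unit ball. A record is a feature vector multiplied by its label. It has the law of $\nu+Z$, truncated to $[-n,n)^d$ and stored with $2b$ fractional bits, where each agent has its own $\nu$ with $|\nu|\le1$. The gradient $-X/(1+e^{\langle\theta,X\rangle})$ is clipped to norm $\sqrt d+\log n+2$, computed to accuracy $2^{-2b}$, and rounded down to $\mathbb G$.

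**Corollary 2 (Logistic regression).** Assume $\mathrm{LWE}_\alpha$ and fix $\gamma\in(0,1)$. Let $n^{\Omega(1)}\le T\le n/2$, $\log^2n\le d\le T/\log^8n$ and $db\le T^{1+\alpha-\gamma}$. Suppose that the number of epochs $E=KT/n$ satisfies $dE\le n/\log^2n$. Then for every constant $c$, noiseless SGD on this model is computationally smoothed DP with
$$\epsilon=O\big(\sqrt{dE/n}\,\log n\big),\qquad\delta=n^{-c}.$$

### 4.4 The two main steps

Let $\tau=2^{-\kappa}$ and $\tau_0=2^{-6\kappa}$. Let $\widetilde{\mathcal M}$ be Algorithm 2 with an independent copy of $\lfloor\tau Z\rfloor_{\mathbb G}$ added to each $Y_t$. Circuits can generate such noise with exponentially small error, which we ignore.

**Proposition 3 (Negligible noise suffices).** Under the hypotheses of Theorem 3, without the hardness assumption, $\widetilde{\mathcal M}$ is $(O(\mu\log n),n^{-c},\Pi)$-smoothed DP for every constant $c$. If $K=1$, one can take $\epsilon=O(\mu\sqrt{\log n})$.

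Call a family of distributions of $G$ *shiftable* if translating the $G_j$ by any fixed grid vectors of norm at most $\mathrm{poly}(n)\tau_0$ changes the law of $G$ negligibly in total variation. The smoothed subset-sum family is shiftable, since $\tau_0$ is $2^{-\kappa}$ times the side of $\mathcal W$.

**Proposition 4 (Detecting a shift recovers the sample).** Suppose that the sample is unrecoverable for a shiftable family, and let $Y=\sum_{j\in B}G_j$. For all fixed $i\in[n]$ and $v\in\mathbb G$ with $|v|\le\mathrm{poly}(n)\tau_0$, every efficient test with values in $[-1,1]$ has negligible advantage in distinguishing
$$(G,\xi_i,Y)\quad\text{from}\quad(G,\xi_i,Y+v).$$

## 5 Conclusions and Future Work

Against efficient adversaries, the privacy of a sampled average of smooth data is decided by the hardness of recovering the sample. Under LWE, it lasts to quadratically higher precision than statistical privacy can.

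Three questions remain. For small batches, LWE gives hardness only up to about $T^2$ bits, while the lattice attack needs about $n^2$. Our verification of (R2) uses records with as many coordinates as the model has parameters, so deep networks need another idea. Finally, our bounds are asymptotic and say nothing concrete about 32-bit or 64-bit arithmetic.

---

# Supplementary Material

Throughout, $n$ is sufficiently large and $C$ denotes a constant that may change from line to line.

## A Missing Proof for Section 3: Proposition 1

The profile $\delta^{\mathsf A,\mathsf D}_{\epsilon,\mathcal M}(x)$ is convex in $(p,p')$. Hence randomized tests are no stronger than deterministic ones, and post-processing can be absorbed into $\mathsf D$.

For composition, compare both outputs with the hybrid $(\mathcal M_1(\mathsf A(x)),\mathcal M_2(x))$. In each comparison, the test can simulate the unchanged component. Let $\delta_1(x)$ and $\delta_2(x)$ be the two resulting profiles. Chaining the inequalities in either direction bounds the profile of the pair by $e^{\epsilon_2}\delta_1(x)+e^{\epsilon_1}\delta_2(x)$. Now take expectations. ∎

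## B The Proof for Proposition 3

An entropy argument shows that a signed sum of gradients hides a shift by a typical gradient (Lemma 6). We upgrade this to all shifts (Lemma 7), and then to all $\theta$ at once (Lemma 8).

### B.1 From total variation to privacy

A random vector $V$ with a density *absorbs* $v$ if $d_{\rm TV}(V,V+sv)\le1/128$ for all $|s|\le1$. Let $\zeta_r$ be a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. Decomposing densities into uniform pieces is also the method of Bobkov (2019).

**Lemma 5.** Let $r\ge16$.

(a) For $|s|\le1$, we have $\zeta_r\approx_{17|s|,\,2e^{-r/128}}\zeta_r+s$.

(b) Let $W$ be a sum of independent random vectors, at least $20r$ of which absorb $v$. Then $W$ is within total variation distance $e^{-r/4}$ of $W'+\zeta_rv$, for some $W'$ independent of $\zeta_r$.

*Proof.* (a) The density $\varphi$ of $\zeta_r$ is even, log-concave and at most $1$. All summands exceed $1/4$ with probability $4^{-r}$, and $\zeta_r\le r/2$. Hence $\varphi(r/4)\ge(4/r)4^{-r}\ge8^{-r}$. By concavity, $\log\varphi$ in natural units is Lipschitz on $[-r/8,r/8]$ with constant $8\ln8<17$. Hoeffding's inequality gives $\Pr[|\zeta_r|>r/16]\le2e^{-r/128}$. Since $r/16+1\le r/8$, the claim follows.

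(b) Assume $v\ne0$, and let $V$ absorb $v$. Write $V=V'+\omega v$, where $\omega$ is the fractional part of $\langle V,v\rangle/|v|^2$. Let $f$ be the conditional density of $\omega$ given $V'$. Then
$$\mathbb E\int_0^1|f-1|\le\mathbb E\int_0^1\!\!\int_0^1|f(\omega)-f(\omega')|\,d\omega\,d\omega'\le\int_{-1}^12\,d_{\rm TV}(V,V+sv)\,ds\le\frac1{32}.$$
So with probability at least $3/4$ we have $\int|f-1|\le1/8$, that is, $\int(1-f)_+\le1/16$.

Let $f_1,f_2$ both have this property. For $a,a'\ge0$ we have $aa'\ge1-(1-a)_+-(1-a')_+$. Hence $f_1*f_2\ge\frac12-\frac18=\frac38$ on $[\frac12,\frac32]$. The law of a sum of two absorbing vectors therefore has a mixture component of weight at least $\frac9{16}\cdot\frac38>\frac15$ of the form $V''+\zeta_1v$, with independent terms.

Form $10r$ disjoint pairs of absorbing vectors. By the Chernoff bound, at least $r$ pairs fall in this component, except with probability $e^{-r/4}$. ∎

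### B.2 Typical shifts are hidden

Put
$$\lambda=(\log n)^{-1/3},\qquad m_0=\lceil\chi d\kappa\sqrt{\log n}\rceil,\qquad\tau_1=\tau_0/\sqrt n .$$
A list $a_1,\dots,a_m$ of at most $n$ vectors of norm at most $R$ is *spread* if, for all $|u|\le2^{7\kappa}$,
$$\frac1m\sum_j\sin^2\langle u,a_j\rangle\ge\frac{c_0}4\psi(u)-\frac\lambda\chi,\qquad\frac1m\sum_j\min(1,\langle u,a_j\rangle^2)\le2\chi\psi(u)+\lambda.\tag{2}$$
Its *noisy sum* is $\sum_j\sigma_ja_j+\tau_1Z$, where the $\sigma_j$ are independent uniform signs.

**Lemma 6.** Let $V$ be the noisy sum of a spread list $a_1,\dots,a_{m_0}$, and let $a'_1,\dots,a'_m$ be any spread list. Then $V$ absorbs $2a'_j$ for all but $O(\lambda m)$ indices $j$.

*Proof.* Let $p$ be the density of $V$. Let $\Lambda$ be the probability measure with density proportional to $|\widehat{\sqrt p}|^2$. By Plancherel's theorem, the squared Hellinger distance between $V$ and $V+w$ is
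$$H(w):=1-\int\sqrt{p(z)p(z-w)}\,dz=\int(1-\cos\langle u,w\rangle)\,d\Lambda(u).$$
Data processing from the Gaussian term gives $H(w)\le|w|^2/(8\tau_1^2)$. Letting $w\to0$ along each axis, Fatou's lemma gives $\int|u|^2d\Lambda\le d/(4\tau_1^2)$. Thus $\Lambda(|u|>2^{7\kappa})$ is negligible.

Adding an independent copy of $\sigma_ja_j$ turns the two conditional laws of $V$ given $\sigma_j$ into the laws of $V\pm a_j$. So $H(2a_j)$ is at most the squared Hellinger distance between these conditional laws. That distance is at most the mutual information $I(\sigma_j;V)$ in bits, because the binary entropy of $q$ is at most $2\sqrt{q(1-q)}$ (see Bar-Yossef et al., 2004). By independence of the signs and the Gaussian channel bound,
$$2\int\sum_j\sin^2\langle u,a_j\rangle\,d\Lambda\le\sum_jI(\sigma_j;V)\le I(\sigma;V)\le\frac d2\log\Big(1+\frac{m_0R^2}{\tau_1^2}\Big)=O(d\kappa).$$

The first inequality in (2) now gives $\int\psi\,d\Lambda=O(\lambda/\chi)$. The second, applied to the list $a'$, gives
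$$\frac1m\sum_j\int\min(1,\langle u,a'_j\rangle^2)\,d\Lambda=O(\lambda).$$
For $|s|\le1$,
$$d_{\rm TV}(V,V+2sa'_j)^2\le2H(2sa'_j)\le4\int\min(1,\langle u,a'_j\rangle^2)\,d\Lambda .$$
Markov's inequality over $j$ finishes the proof. ∎

### B.3 All shifts are hidden

The next proof exchanges a sign with a uniform variable, as in the zero-bias transformation of Goldstein and Reinert (1997).

**Lemma 7.** Let $W$ be the sum of independent noisy sums of $8000\kappa$ spread lists of length $m_0$ and of one spread list $a_1,\dots,a_m$. Then $d_{\rm TV}(W,W+v)\le C|v|/\sqrt m$ for every $v\in\mathbb R^d$.

*Proof.* Write $W=W_0+S+\tau_1Z$, where $W_0$ comes from the first $8000\kappa$ lists and $S=\sum_j\sigma_ja_j$. Let $r=200\kappa$.

**Step 1. Express $v$ through absorbed vectors.** Let $J$ be the set of $j$ such that at least half of the $40r$ terms of $W_0$ absorb $2a_j$. By Lemma 6, $J$ omits $O(\lambda m)$ indices. For every unit vector $u$, (2) gives
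$$\sum_{j\in J}\langle u,a_j\rangle^2\ge\sum_{j\in J}\sin^2\langle u,a_j\rangle\ge(c_0/4-O(\lambda))m .$$
Hence $v=\sum_{j\in J}w_ja_j$ for some coefficient vector with $|w|\le C|v|/\sqrt m$.

**Step 2. Extract a uniform variable.** Fix $j\in J$. By Lemma 5(b), $W_0$ is within distance $e^{-r/4}$ of $W_j+Ua_j$. Here $U$ is uniform on $[-1,1]$, $W_j=W'+2\zeta_{r-1}a_j$, and all terms are independent.

Let $\sigma'$ be a fresh sign. Apply Lemma 5(a) conditionally on $W'$, $U$ and $\sigma'$. It gives
$$W_j+\sigma'a_j\approx_{17,\,Ce^{-r/128}}W_0 .$$
So there is a function $0\le\rho_j\le e^{17}$ such that the law of $W_j+\sigma'a_j$ equals $\rho_j$ times the law of $W_0$, plus a measure of mass at most $Ce^{-r/128}$.

**Step 3. Integrate by parts.** For a measurable set $\mathcal S$, let $F(z)=\Pr[z+\tau_1Z\in\mathcal S]$. Then $0\le F\le1$ and $|\nabla F|\le1/\tau_1$. We have
$$\begin{aligned}
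\mathbb E\langle a_j,\nabla F(S+W_0)\rangle&=\mathbb E\langle a_j,\nabla F(S+W_j+Ua_j)\rangle+O(e^{-r/4}R/\tau_1),\\
\mathbb E\langle a_j,\nabla F(S+W_j+Ua_j)\rangle&=\mathbb E\big[\sigma'F(S+W_j+\sigma'a_j)\big]\\
&=\mathbb E\big[\sigma_jF(S+W_j+\sigma'a_j)\big]\\
&=\mathbb E\big[\sigma_j\rho_j(W_0)F(S+W_0)\big]+O(e^{-r/128}).
\end{aligned}$$
The second line integrates over $U$, and the third exchanges $\sigma'$ with $\sigma_j$. The two errors total at most $2^{-\kappa}$.

Multiply by $w_j$ and sum over $J$. Since the signs are independent of each other and of $W_0$,
$$\big|\mathbb E\langle v,\nabla F(S+W_0)\rangle\big|\le\mathbb E\Big|\sum_{j\in J}w_j\sigma_j\rho_j(W_0)\Big|+2^{-\kappa}\|w\|_1\le(e^{17}+1)|w| .$$
Apply this to the sets $\mathcal S-sv$ and integrate over $s\in[0,1]$. ∎

### B.4 Random batches

A *frame for $i$* consists of a spare index, $N$ pairs of indices, and $T-1-N$ fixed indices, all distinct and in $[n]\setminus\{i\}$. Frames exist because $T+N\le n-1$.

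To draw a sample, first draw a uniformly random frame for $i$. Take its fixed indices and one random member of each pair. Then add $i$ with probability $T/n$, and add the spare index otherwise. By symmetry, the result is a uniform $T$-subset.

Let $a_j(\theta)$ be half the difference of the two gradients in pair $j$, and put $W_\theta=\sum_{j\le N}\sigma_ja_j(\theta)+\tau_0Z$. The frame is *good for $x$* if
$$W_\theta\approx_{C|v|\sqrt{r/N},\;Ce^{-r/128}}W_\theta+v\tag{3}$$
for all $\theta\in\Theta$, all integers $16\le r\le\kappa$, and all $|v|\le2R$.

**Lemma 8.** Every fixed frame is good for $x\sim\vec\pi$, except with negligible probability.

*Proof.* Fix $r$. From the $N$ pairs, form $20r$ disjoint groups. Each group has $8000\kappa$ lists of length $m_0$ and one list of length $m=\lfloor N/(40r)\rfloor$. This is possible, with $m\ge m_0$, because $\kappa^2m_0=o(N)$.

We claim that, except with negligible probability, all these lists are spread for all $\theta$. For fixed $(\theta,u)$, condition (R1) gives
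$$\mathbb E\sin^2\langle u,a_j\rangle\ge\tfrac{c_0}2\psi(u)-\mathrm{negl},\qquad\mathbb E\min(1,\langle u,a_j\rangle^2)\le\chi\psi(u).$$
A sum of independent $[0,1]$-valued variables with mean $M$ lies in $[M/2-\ell,\,2M+\ell]$ with probability at least $1-2e^{-\ell}$.

Take a $2^{-8\kappa}$-net of $\Theta\times\{|u|\le2^{7\kappa}\}$, of size $2^{O(d\kappa)}$, and apply a union bound with $\ell=Cd\kappa$. We have $\ell/m_0=o(\lambda/\chi)$. By (1), moving to the nearest net point changes both sides of (2) negligibly. This proves the claim.

Split $\tau_0Z$ into $n$ independent copies of $\tau_1Z$ and give one to each list. By Lemma 7, each group absorbs every vector of length $L$, where $L=\Omega(\sqrt{N/r})$. The hypothesis on $N$ gives $L\ge2R$. Apply both parts of Lemma 5 to the vector $Lv/|v|$, with $s=|v|/L$. This gives (3). Finally, take a union bound over $r$. ∎

Let $\mathrm{bad}(x)$ be the sum over $i$ of the probability that a random frame for $i$ is not good for $x$. By Lemma 8, $\mathbb E\,\mathrm{bad}(x)$ is negligible.

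### B.5 Completing the proof

Fix $x$, a neighbor $x'$ differing at index $i$, and $\theta$. Condition on a frame for $i$ that is good for $x$. Let $P_0$, $P_1$ and $P_1'$ be the laws of one noisy step when the last member of the batch is the spare record, $X_i$ and $X_i'$, respectively. By (3) and post-processing, these laws are pairwise $(\epsilon_0,\delta_0)$-close, with
$$\epsilon_0=CR\sqrt{r/N}=o(1),\qquad\delta_0=Ce^{-r/128}.$$

We now amplify by subsampling, as in Balle, Barthe and Gaboardi (2018). With $q=T/n$, the step has law $P=(1-q)P_0+qP_1$ on $x$ and $P'=(1-q)P_0+qP'_1$ on $x'$. For every $\mathcal S$,
$$P(\mathcal S)-P'(\mathcal S)\le q\big((e^{\epsilon_0}-1)\min(P_0(\mathcal S),P_1'(\mathcal S))+\delta_0\big)\le q(e^{\epsilon_0}-1)P'(\mathcal S)+\delta_0,$$
and symmetrically. Average over frames. For every $\theta$, one step on $x$ and one step on $x'$ are then $(\epsilon_1,\delta_1)$-close, where
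$$\epsilon_1=O\big(\mu\sqrt{r/K}\big),\qquad\delta_1=\delta_0+\mathrm{bad}(x).$$
Choose $r=\Theta(\log n)$ so that $K\delta_0\le n^{-c}/3$. This proves the case $K=1$.

For general $K$, we use advanced composition (Dwork and Roth, 2014, Theorem 3.20). If the steps of two processes are $(\epsilon_1,\delta_1)$-close after every common history, then for all $\delta'>0$ their transcripts are close with parameters
$$\Big(\epsilon_1\sqrt{2K\ln(1/\delta')}+K\epsilon_1(e^{\epsilon_1}-1),\;K\delta_1+\delta'\Big).$$
With $\delta'=n^{-c}/3$, the first parameter is $O(\mu\log n)$. The second does not depend on $x'$ and has expectation at most $n^{-c}$. ∎

## C The Proof for Proposition 4

Suppose that a test $\mathsf D$ has advantage at least $\beta=n^{-c}$ for infinitely many $n$. By fixing its coins, we may assume that it is deterministic. Put
$$L=\lceil n^4/\beta\rceil,\qquad P=2nL,\qquad\mathbf e(z)=e^{2\pi\mathrm iz/P}.$$
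The recovery algorithm receives $(G,Y)$ and tries both values of $\xi_i$. We analyze the correct one.

**Step 1. Shift the instance.** Let $r$ be uniform in $\{0,\dots,L-1\}^n$. For $s\in\{0,\dots,P-1\}$, viewed as an element of $\mathbb Z_P$, define
$$F(r,s)=\mathsf D\big((G_j+r_jv)_{j\le n},\;\xi_i,\;Y+sv\big).$$
Also define $\Psi(s)=\mathbb E_rF(r,\langle r,\xi\rangle+s)$ for $s\in\mathbb Z_P$.

The sum of the shifted vectors over $B$ is $Y+\langle r,\xi\rangle v$, and $\langle r,\xi\rangle+1<P$. Since the family is shiftable,
$$\big|\mathbb E_{G,\xi}[\Psi(0)-\Psi(1)]\big|\ge\beta-\mathrm{negl}.$$
Hence $|\Psi(0)-\Psi(1)|\ge\beta/2$ with probability at least $\beta/8$. Fix such a pair $(G,\xi)$.

**Step 2. Find a high frequency.** For $-P/2<f\le P/2$, let
$$h_f(r)=\frac1P\sum_sF(r,s)\,\mathbf e(-fs).$$
This function is efficiently computable and bounded by $1$. Fourier inversion gives
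$$\Psi(s)=\sum_f\hat\Psi(f)\,\mathbf e(fs),\qquad\hat\Psi(f)=\mathbb E_r\big[h_f(r)\,\mathbf e(f\langle r,\xi\rangle)\big].$$
Since $|1-\mathbf e(f)|\le2\pi|f|/P$, the frequencies $|f|\le n^2$ contribute $O(n^4/P)\le\beta/4$ to $|\Psi(0)-\Psi(1)|$. So some $|f|>n^2$ satisfies
$$|\hat\Psi(f)|\ge\beta':=\beta/(8P).$$
The algorithm tries every $|f|>n^2$.

**Step 3. Decode.** For $z\in\{0,1\}^k$, split $r=(r',r'')$ after coordinate $k$, and define
$$\mathrm{wt}(z)=\mathbb E_{r''}\Big|\mathbb E_{r'}\big[h_f(r',r'')\,\mathbf e(f\langle r',z\rangle)\big]\Big|^2 .$$
By Jensen's inequality, every prefix of $\xi$ has weight at least $\beta'^2$.

The Gram matrix of the $2^k$ functions $r'\mapsto\mathbf e(f\langle r',z\rangle)$ is the $k$-th tensor power of a $2\times2$ matrix with unit diagonal. The off-diagonal entries of that matrix have modulus
$$|\mathbb E\,\mathbf e(fr_1)|\le\frac1{L|\sin(\pi f/P)|}\le\frac{P}{2L|f|}\le\frac1n .$$
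The Gram matrix therefore has norm at most $(1+1/n)^n\le e$. It follows that $\sum_{z\in\{0,1\}^k}\mathrm{wt}(z)\le e$.

Expanding the square writes $\mathrm{wt}(z)$ as the mean of a bounded variable that can be sampled efficiently. So it can be estimated within $\beta'^2/4$, with negligible failure probability. Grow prefixes one bit at a time, keeping those whose estimate is at least $\beta'^2/2$. At most $4e/\beta'^2$ prefixes survive at each length, and the prefixes of $\xi$ are among them.

The union of the final lists, over all $f$ and both guesses of $\xi_i$, has polynomial size. A random member equals $\xi$ with inverse-polynomial probability. This contradicts unrecoverability. ∎

## D The Proof for Theorem 3

Fix $\vec\pi$ and an efficient adversary. Let $x'=\mathsf A(x)$, and let $i(x)$ be the changed index, with $i(x)=1$ if $x'=x$. We show that
$$\mathbb E_x\Big|\Pr[\mathsf D(x,\mathcal M(x'))=1]-\Pr[\mathsf D(x,\widetilde{\mathcal M}(x'))=1]\Big|=\mathrm{negl}.\tag{4}$$
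This suffices. Indeed, apply (4) to $\mathsf A$ and to the identity map. Since $\epsilon=O(1)$, we get
$$\mathbb E\,\delta^{\mathsf A,\mathsf D}_{\epsilon,\mathcal M}(x)\le\mathbb E\,\delta_{\epsilon,\widetilde{\mathcal M}}(x)+\mathrm{negl}.$$
Proposition 3, with $c+1$ in place of $c$, then gives the theorem.

**Step 0. A transfer principle.** Let $f$ take values in $[0,2]$, and let $x''$ be a neighbor of $x$ chosen as any function of $x$. Then $\mathbb Ef(x,\widetilde{\mathcal M}(x''))$ is negligible if and only if $\mathbb Ef(x,\widetilde{\mathcal M}(x))$ is. This holds because, by Proposition 3, for every $c$ each is at most a constant times the other, plus $2n^{-c}$.

**Step 1. Hybrids.** Consider the runs on $x'$ whose first $t$ steps are noisy and whose later steps are exact, for $0\le t\le K$. Consecutive runs differ in one step, say step $t$.

In that step, lowering the noise level from $\tau$ to $\tau_0$ costs at most $\mathrm{bad}(x)+\mathrm{negl}$ in total variation. To see this, write $\tau Z$ as $\tau_0Z$ plus an independent Gaussian vector, whose norm is at most $2^{-\kappa/2}$ except with negligible probability. Then apply (3), with $r=\kappa$, to a frame for $i(x)$.

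For a history $y=(Y_1,\dots,Y_{t-1})$, complete the run on $x'$ in two ways. In the first, all remaining steps are exact. In the second, $\lfloor\tau_0Z\rfloor_{\mathbb G}$ is added at step $t$ only. Let $\Delta(x,y)$ be the difference of the two acceptance probabilities of $\mathsf D$.

To prove (4), it is enough to show that $\mathbb E|\Delta(x,y)|$ is negligible, uniformly in $t$, when $y$ comes from $\widetilde{\mathcal M}(x')$. By Step 0, we may instead let $y$ come from $\widetilde{\mathcal M}(x)$. This removes the influence of the adversary on the history.

**Step 2. Plant an instance in the trailing bits.** Write $[x]=([X_1],\dots,[X_n])$. By (1), replacing $x$ by $[x]$ moves each batch sum by at most $\mathrm{poly}(n)2^{-2\kappa}$. This is a negligible multiple of $\tau$. Hence $\widetilde{\mathcal M}(x)$ and $\widetilde{\mathcal M}([x])$ are within negligible distance, for every $x$.

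Consider the following experiment.

1. Draw $x^0\sim\vec\pi$.
2. Draw a history $y$ from $\widetilde{\mathcal M}([x^0])$, and set $\theta=\Phi_t(y)$.
3. Draw independent uniform $w_j\in\mathcal W$.
4. Obtain $X_j$ by applying the steering algorithm to $(\theta,X_j^0,w_j)$.

We claim that $(x,y)$ is within negligible distance of the law required in Step 1, and that, except with negligible probability,
$$g(\theta,X_j)=g(\theta,X_j^0)+w_j\quad\text{for all }j.\tag{5}$$

For fixed $\theta$ and $\bar X$, let $X\sim\pi_j$ be conditioned on $[X]=\bar X$. Define
$$\mathrm{err}_j(\bar X,\theta)=\mathbb E_w\Big[d_{\rm TV}(X^w,X)+\Pr\big[g(\theta,X^w)\ne g(\theta,X)+w\big]\Big].$$
For each fixed $\theta$, its average over $\bar X$ is negligible by (R2). For the first term, note that its average is the distance between $([X],X^w)$ and $([X],X)$ under $\pi_j$. This is at most $\Pr[[X^w]\ne[X]]+d_{\rm TV}(X^w,X)$.

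In the experiment, $\theta$ depends on $X_j^0$. But if the history is generated with record $j$ replaced by a fixed record, then $\theta$ is independent of $X_j^0$. By Step 0, $\mathbb E\,\mathrm{err}_j([X_j^0],\theta)$ is therefore negligible in the experiment too.

Given $([x^0],y)$, the records $X^0_j$ are independent, with laws $\pi_j$ conditioned on $[X_j^0]$. So $\sum_j\mathbb E\,\mathrm{err}_j$ bounds both the failure probability of (5) and the distance between $(x,y)$ and $(x^0,y)$. This proves the claim.

**Step 3. Build a test.** Fix $i$, and hardwire $(x^0,y)$. Then $G_j=g(\theta,X_j^0)+w_j$ is a smoothed subset-sum instance, with centers of norm at most $R\le n$. On input $(G,\xi_i,Y)$, our test proceeds as follows.

1. It computes the $w_j$, steers to obtain $x$, and computes $x'=\mathsf A(x)$. It outputs $0$ unless $i(x)=i$.
2. It sets $Y_t=Y+\xi_i\big(g(\theta,X'_i)-g(\theta,X_i)\big)$, runs the remaining steps exactly on $x'$, and evaluates $\mathsf D$.
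3. It multiplies this bit by an independent unbiased estimate of $\Delta(x,y)$ with values in $\{-1,0,1\}$. The estimate is obtained by simulating each of the two completions once.

The sample $B$ is independent of $(x,y)$. Suppose that (5) holds. The input $Y=\sum_{j\in B}G_j$ then produces the first completion in Step 1, and the input $Y+v$ with $v=\lfloor\tau_0Z\rfloor_{\mathbb G}$ produces the second. So the signed advantage of the test, averaged over $(x^0,y,v)$, is
$$\mathbb E\big[\mathbf 1_{i(x)=i}\,\Delta(x,y)^2\big]\pm\mathrm{negl}.$$
Except with negligible probability, $|v|\le n\tau_0$. By Proposition 4, the advantage is negligible. Summing over $i$ and applying the Cauchy–Schwarz inequality shows that $\mathbb E|\Delta(x,y)|$ is negligible. This proves (4). ∎

## E The Proofs for Theorems 1 and 2

### E.1 The proof for Theorem 1

Let $C_\Pi$ bound the total variation of the coordinate densities. It also bounds the densities themselves. Hence every atom of every $\pi\in\Pi$ has mass at most
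$$(C_\Pi2^{-b})^d\le2^{-0.95db}.\tag{6}$$

**Part (ii).** Algorithm 1 is Algorithm 2 with $K=1$, $g(\theta,X)=X$, $R=\sqrt d$ and $N=\Theta(n)$. The numerical hypotheses of Theorem 3 hold, with $\mu=O(\sqrt{d/n})$.

We check (R1). The characteristic function $\phi$ of an unrounded coordinate satisfies $|\phi(u)|\le C_\Pi/|u|$. Also, $1-|\phi(ku)|^2\le k^2(1-|\phi(u)|^2)$ for integers $k$, since $|\sin kz|\le|k|\,|\sin z|$. Taking $k=\lceil2C_\Pi/|u|\rceil$ gives $|\phi(u)|\le1-\Omega(\min(1,u^2))$.

Multiplying over coordinates gives the first inequality of (R1), and rounding contributes a negligible error. The second inequality holds with $m_\theta$ equal to the mean of any fixed member of $\Pi$.

The family $\Pi^n$ is shiftable, since $d_{\rm TV}(X+w,X)\le C_\Pi\|w\|_1$ for $w\in\mathbb G$. Condition (R2) holds with $X^w=X+w$ if $[X+w]=[X]$, and $X^w=X$ otherwise.

Now follow Appendix D. The history is empty, so Step 2 is not needed. In Step 3, apply Proposition 4 directly to $G=x$. This uses only that the sample is unrecoverable for $\Pi^n$. We obtain (4), and the case $K=1$ of Proposition 3 gives the stated $\epsilon$.

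**Parts (i) and (iii).** Suppose that an algorithm recovers $B$ with probability $\beta$, for some $\vec\pi$. For some index $i$, the probability that it succeeds and $i\in B$ is at least $\eta\beta$.

Let $\mathsf A$ replace $X_i$ by $0$. Let $\mathsf D(x,Y)$ accept if the algorithm returns a set that contains $i$ and whose sum in $x$ is $Y$. Then $\mathbb Ep\ge\eta\beta$.

On the neighboring database, $X_i$ is independent of $Y$ and the other records. Acceptance forces $X_i$ into a set of at most $2^n$ values determined by them. By (6), $\mathbb Ep'\le2^{-0.9n}$. Thus
$$\mathbb E\,\delta^{\mathsf A,\mathsf D}_{n/2,\mathcal M_A}(x)\ge\eta\beta-e^{n/2}2^{-0.9n}=\eta\beta-2^{-\Omega(n)}.\tag{7}$$
This proves (iii).

By (6) and a union bound, $B$ is the only subset with sum $Y$, except with probability $2^{-0.9n}$. So exhaustive search achieves $\beta=1-o(1)$, and (7) proves (i). ∎

### E.2 The proof for Theorem 2

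**Part (i).** Measure vectors in units of $2^{-b}$, and let $Q=2^{b-6\kappa}$. Rounding each center down to a multiple of $Q$ changes the law of $G$ negligibly. After this change,
$$G_j=QH_j+U_j,$$
where $\|H_j\|_\infty\le2^{O(\kappa)}$ and the $U_j$ are independent and uniform in $\{0,\dots,Q-1\}^d$, independently of $H$.

Let $k=\lceil N^{1-\gamma/2}\rceil$ and $\ell=\lceil k^\alpha\rceil\ge N^{\alpha-\gamma/2}$. Cut each coordinate of $U_j$ into digits of at most $\ell$ bits, in the same way for all $j$. The total number of digits of $U_j$ is
$$h\le d(1+b/\ell)\le d+N^{1-\gamma/2}.$$
Digit $a$ is uniform modulo some $q_a$ that divides $q=2^\ell$.

Draw one LWE matrix $A$ with $h$ rows, and independent pairs $(s_j,e_j)$ for $j\le n$. Let $A_a$ be row $a$ reduced modulo $q_a$. Replace digit $a$ of $U_j$ by
$$\big(\langle A_a,s_j\rangle+e_{j,a}\big)\bmod q_a\;=\;\langle A_a,s_j\rangle+e_{j,a}-q_ac_{j,a},$$
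where this equation defines the integer $c_{j,a}$. By $\mathrm{LWE}_\alpha$ and a hybrid over $j$, the new $G$ is indistinguishable from the old one. A distinguisher can draw $B$ itself and check whether a recovery algorithm succeeds. So the success probability changes negligibly.

Except with negligible probability, all entries of $s_j$ and $e_j$ are at most $k^2$ in absolute value. Then $|c_{j,a}|=O(k^3)$. Given $A$, the vector $G_j$ is a linear function of $(H_j,s_j,e_j,c_j)$, and the function is the same for all $j$.

Condition on everything except $B$. The sum $Y$ is determined by the integer vector $\sum_{j\in B}(H_j,s_j,e_j,c_j)$. It therefore takes at most
$$2^{O(d\kappa+(k+h)\log n)}=2^{o(N)}$$
values. But $B$ is uniform on $\binom nT\ge2^N$ sets. No algorithm finds it with probability more than $2^{o(N)-N}$. Hence smoothed subset sum is hard.

In the setting of Theorem 1, the law of $x$ is within negligible distance of the law of $(X_j+w_j)_{j\le n}$, with $w_j$ uniform in $\mathcal W$. The latter is a mixture of smoothed subset-sum instances. Since $N=\Theta(n)$, the first claim applies with $\gamma/2$ in place of $\gamma$, and the sample is unrecoverable for $\Pi^n$.

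**Part (ii).** Using the Hermite normal form, compute one integer solution of $\sum_jz_jX_j=Y$ and a basis of the lattice of integer relations among the $X_j$. Babai's algorithm (1986) solves the closest vector problem in rank at most $n$ within a factor $2^{n/2}$, in polynomial time. Since $\xi$ is a solution of norm at most $\sqrt n$, we obtain a solution $z$ with $|z|\le2^{n/2}\sqrt n$.

If $z\ne\xi$, then $z-\xi$ is a nonzero relation, drawn from a fixed set of $2^{n^2/2+O(n\log n)}$ vectors. By (6), each nonzero vector is a relation with probability at most $2^{-0.95n^2}$. So $z=\xi$ with probability $1-o(1)$, and (7) applies. ∎

## F The Proof for Corollary 2

Take $R=\sqrt d+\log n+3=O(\sqrt d)$. Then (1) holds, and $\mu=O(\sqrt{dE/n})$. By Theorems 2 and 3, it suffices to show that $(g,\Pi)$ is $3$-regular.

Rotate coordinates so that $\theta=(a,0,\dots,0)$ with $0\le a\le1$. Write the unrounded record as $z=(z_1,z_\perp)$. Put $\phi(s)=1/(1+e^s)$ and $f(s)=s\phi(as)$. The exact gradient is
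$$\Gamma(z)=-\big(f(z_1),\;\phi(az_1)z_\perp\big).$$
Clipping and truncation are inactive except with negligible probability. Rounding is negligible at frequencies up to $2^{7\kappa}$.

**Condition (R1).** The second inequality holds with $m_\theta=0$, because $\mathbb E\langle u,\Gamma\rangle^2\le\mathbb E\langle u,z\rangle^2\le2|u|^2$.

For the first, let $\Gamma'$ be an independent copy of $\Gamma$, and define $\mathcal N(u)\ge0$ by
$$\mathcal N(u)^2=\mathbb E\sin^2\big(\langle u,\Gamma-\Gamma'\rangle/2\big)=\tfrac12\big(1-|\mathbb Ee^{\mathrm i\langle u,\Gamma\rangle}|^2\big).$$
The function $\mathcal N$ is even and subadditive. We use three estimates.

- Conditioning on $z_1$ gives $|\mathbb Ee^{\mathrm i\langle u,\Gamma\rangle}|\le\mathbb E\exp(-\phi(az_1)^2|u_\perp|^2/2)$. Hence $\mathcal N(u)=\Omega(\min(1,|u_\perp|))$.
- The second-moment bound gives $\mathcal N(0,u_\perp)=O(\min(1,|u_\perp|))$, which is $O(\mathcal N(u))$.
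- On $[-1,1]$ we have $0.07\le f'\le2$. So $\Gamma_1$ has density bounded below on an interval of constant length, and $\mathcal N(u_1,0)=\Omega(\min(1,|u_1|))$.

Since $\mathcal N(u_1,0)\le\mathcal N(u)+\mathcal N(0,u_\perp)$, these give $\mathcal N(u)^2=\Omega(\psi(u))$, as required.

**Condition (R2).** We have $f'(s)=\phi(as)\big(1-as\,\phi(-as)\big)$, and $f''$ is bounded. The function $1-s\phi(-s)$ has a single zero, near $1.28$. This zero is simple, and the function is bounded away from $0$ outside any neighborhood of it. So, except with negligible probability,
$$|z_1|\le\log n,\qquad|z|\le R-2,\qquad|f'(z_1)|\ge2^{-\kappa}.$$
On this set, $\phi(az_1)\ge1/\mathrm{poly}(n)$.

Fix a real vector $w$ with $|w|\le\sqrt d\,2^{-5\kappa}$. For $z$ in the set above, $f$ is monotone within distance $2^{-2\kappa}$ of $z_1$. Bisection finds the unique $z_1'$ in this interval with $f(z_1')=f(z_1)-w_1$. Put
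$$z'_\perp=\frac{\phi(az_1)z_\perp-w_\perp}{\phi(az_1')}.$$
Then $\Gamma(z')=\Gamma(z)+w$ and $|z'-z|\le\mathrm{poly}(n)2^{-4\kappa}$.

By this displacement bound and the local monotonicity of $f$, the map $z\mapsto z'$ is injective on the set. Its Jacobian determinant is
$$\frac{f'(z_1)}{f'(z_1')}\Big(\frac{\phi(az_1)}{\phi(az'_1)}\Big)^{d-1}=1\pm\mathrm{negl}.$$
The Gaussian densities at $z$ and $z'$ also have ratio $1\pm\mathrm{negl}$. Hence the laws of $z'$ and $z$ are within negligible distance. Moreover, $[z']=[z]$ except with negligible probability, since the displacement is a negligible multiple of $2^{-2\kappa}$.

It remains to account for finite precision. The steering algorithm appends uniformly random bits to $X$, which reproduces the law of $z$ up to negligible error. It then computes $z'$ to accuracy $2^{-3b}$ and rounds down to $2b$ bits. Except with negligible probability, this gives the exact rounding of $z'$.

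Taking $w$ uniform in $[0,2^{-b})^d$ above shows that $\Gamma(z)$ modulo $\mathbb G$ is within negligible distance of uniform. So, except with negligible probability, errors of size $\mathrm{poly}(n)2^{-2b}$ do not change $\lfloor\Gamma(z)\rfloor_{\mathbb G}$. For $w\in\mathcal W$, they then do not change $\lfloor\Gamma(z)+w\rfloor_{\mathbb G}$ either. In that case
$$g(\theta,X^w)=\lfloor\Gamma(z)+w\rfloor_{\mathbb G}=g(\theta,X)+w .$$
This proves (R2) and the corollary. ∎
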